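\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\kl}{\mathrm{kl}}
\newcommand{\Ber}{\mathrm{Ber}}
\newcommand{\Reg}{\mathrm{Regret}}
\newcommand{\on}{\mathrm{on}}
\newcommand{\fr}{\mathrm{free}}

\title{The Exact Minimax Regret of $f$-Divergence Regularized RLHF,\\ with or without a Reward Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fast rates for regularized reinforcement learning from human feedback (RLHF) are usually proved by assuming that a known class contains the true reward. We drop this assumption. The learner receives one bit of feedback per round, faces arbitrary prompts and rewards, and competes with the best of $N$ policies under an $f$-divergence penalty. For every convex $f$, we determine the minimax regret as $N$ grows, including its leading constant, both for on-policy sampling and for free exploration. The answer is a variational formula over a pair of random variables. Our lower bound holds for realizable rewards, so a correct reward class of size $N$ gives no advantage in the worst case, even in the constant. For smooth $f$, two slopes of $f$ decide whether on-policy regret is linear in the horizon $T$, of order $\sqrt{T\log N}$, or bounded by $\Gamma\log N$, and we find the best $\Gamma$. As a special case, $K$-armed bandits with $N$ experts have minimax regret $(1+o(1))\sqrt{(K-1)T\log N/2}$ when $\log K\ll\log N\ll T/K$.
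\end{abstract}

\section{Introduction}

Post-training a language model trades reward against distance from a reference policy. The distance is usually the reverse Kullback--Leibler (KL) divergence, whose curvature makes logarithmic regret possible \cite{zhao25,ji26}. Other divergences have been proposed to limit over-optimization \cite{huang25}. Wu, Shi, Yang and Shen \cite{wu26} gave an online analysis that covers a family of $f$-divergences. For an optimistic algorithm they bound the regret by $O(\eta\,\mathcal C\,d\log(NT))$, where $1/\eta$ is the regularization weight, $N$ and $d$ are the size and eluder dimension of the reward class, and $\mathcal C$ depends on $f$. For a sampler that explores freely, they give an asymptotic $O(1/T)$ gap with a second constant $\mathcal M$. They ask whether $\mathcal C$ and $\mathcal M$ are necessary.

The broader question is what a given choice of $f$ costs in feedback. Upper bounds cannot rank regularizers, and for large model classes a bound in terms of the eluder dimension may say nothing. Such analyses also require the reward class to be correct, which is doubtful for human judgments. Later work removes the eluder dimension for KL \cite{wang26}, or allows a small pointwise error in the reward class \cite{hong26}, but still relies on a reward model.

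We answer the question for large policy classes, with no model of the reward. Our contributions are as follows.

$\bullet$ \textbf{The exact regret.} Let $V(X)$ be the optimal regularized value when the reward of a reference response is distributed as $X$. For every convex $f$, the minimax on-policy regret is
\begin{equation}\label{eq:intro}
(1-o(1))\,\inf_{\gamma\ge0}\Big\{\gamma\log N+T\sup_{(U,R)}\big[V(R)-V(m+\gamma I)\big]\Big\}
\end{equation}
as $N\to\infty$ with $T/\log N$ fixed. Here $R\in[0,1]$ is a random reward, $m=\E[R\mid U]$, and $I$ is the information that one label carries about $R$ given $U$. If optimal likelihood ratios are at most $C$, we obtain a finite-sample version that needs only $\log N\gg\log(CT)$. A parallel formula holds for free exploration (Theorems~\ref{thm:upper} and~\ref{thm:lower}).

$\bullet$ \textbf{A reward model does not help in the worst case.} The upper bound allows adversarial rewards. The matching lower bound uses a fixed reward from a known class of size $N$. Making the prompts i.i.d.\ as well gains at most a factor of two.

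$\bullet$ \textbf{The role of $f$.} We find the exact constants $\Gamma_\on$ and $\Gamma_\fr$ of horizon-free regret. The constants $\mathcal C$ and $\mathcal M$ turn out to be their infinitesimal versions (Theorem~\ref{thm:gamma}). Smooth regularizers fall into three regimes (Theorem~\ref{thm:tri} and Table~\ref{tab}).

$\bullet$ \textbf{Bandits with expert advice.} Without regularization, we obtain the leading constant for the classical problem of Auer et al.\ \cite{auer02} (Theorem~\ref{thm:experts}).

Our algorithm is an instance of exploration by optimization \cite{ls20,lg21,frss22,xz23}. The new ingredients are the reduction of its guarantee to \eqref{eq:intro}, the evaluation of that formula, and a converse that loses no constant factor.

\section{$f$-divergence Regularized RLHF without a Reward Model}

A \emph{problem} consists of a finite prompt set $\mathcal X$, a finite response set $\mathcal A_x$ for each prompt, a reference policy $\pi_0(\cdot|x)$ with full support, and a policy class $\Pi=\{\pi^1,\dots,\pi^N\}$. The learner knows all of these. The sizes of $\mathcal X$ and $\mathcal A_x$ are unrestricted.

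Fix $\eta>0$ and a lower semicontinuous convex function $f:[0,\infty)\to(-\infty,\infty]$ with $f(1)=0$. Write $D_f(\pi|x)=\E_{a\sim\pi_0(\cdot|x)}f(\pi(a|x)/\pi_0(a|x))$. All policies, including the learner's, are required to have finite divergence. Setting $f=\infty$ on $(C,\infty)$ imposes a hard coverage constraint.

\subsection{Learning Objective}

Round $t=1,\dots,T$ proceeds as follows.
\begin{enumerate}
\item The environment presents a prompt $x_t$.
\item The learner chooses a policy $\pi_t$ and a sampling distribution $q_t$ on $\mathcal A_{x_t}$.
\item The environment chooses a reward $r_t:\mathcal A_{x_t}\to[0,1]$, which is not revealed.
\item The learner draws $a_t\sim q_t$ and observes $y_t\sim\Ber(r_t(a_t))$.
\end{enumerate}
The environment may use everything that has happened so far, including the learner's distributions. We study two protocols, indexed by $s\in\{\on,\fr\}$. Under \emph{on-policy} sampling, $q_t=\pi_t$. Under \emph{free exploration}, $q_t$ is arbitrary. The regret is
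\[
\max_{\pi\in\Pi}\E\sum_{t=1}^T\big(J_t(\pi)-J_t(\pi_t)\big),
\qquad
J_t(\pi)=\E_{a\sim\pi(\cdot|x_t)}r_t(a)-\eta^{-1}D_f(\pi|x_t).
\]
Let $\Reg_s(T,N)$ be its minimax value: the supremum over problems of the infimum over learners of the supremum over environments.

The bit $y_t$ may record whether $a_t$ is preferred to a baseline response. Then $r_t(a)$ is the win rate of $a$, as in \cite{azar24,munos24}. Our upper bounds allow the baseline to be drawn from $\pi_0$, $\pi_{t-1}$ or $\pi_t$, and the preferences may be intransitive and change over time. Our lower bounds correspond to a fixed outside baseline for each prompt. The bit may also be a verifier's verdict, or the randomized rounding of a reward in $[0,1]$.

We call the setting \emph{realizable} if the learner is also given rewards $r^1,\dots,r^N$, each $\pi^i$ is optimal for $r^i$ at every prompt, and $r_t=r^i(x_t,\cdot)$ for one fixed unknown $i$.

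\begin{remark}\label{rem:bt}
The main text of \cite{wu26} scores policies by a latent Bradley--Terry reward. That objective cannot be learned without a model. Take two responses whose score difference is i.i.d.\ on $\{1,-1/2\}$, with probabilities that make each comparison a fair coin. The sigmoid is strictly concave on $[0,1]$, so the mean difference is positive. Exchanging the responses changes the KL-regularized optimum but not the law of the labels, which forces linear regret. We therefore score policies by the mean of the observed label.
\end{remark}

\subsection{Regularized Value and Information Gap}

Put $\varphi=f/\eta$. The random variables in this subsection take finitely many values.

\begin{definition}[Regularized value]
$V(X)=\max\{\E[WX-\varphi(W)]:W\ge0,\ \E W=1\}$.
\end{definition}

Up to sign conventions, this is the optimized certainty equivalent of \cite{bt07}. By Jensen's inequality, $W$ may be taken to be a function of $X$, so $V$ depends only on the law of $X$. It is monotone, and it satisfies $V(X+c)=V(X)+c$ and $\E X\le V(X)\le\max X$. We say that $(f,\eta)$ has \emph{cap} $C\ge1$ if every $[0,1]$-valued $X$ has a maximizer $W\le C$. Reverse KL has cap $e^\eta$, and any $f$ that is infinite beyond $C$ has cap $C$.

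\begin{definition}[Information gap]
A \emph{prior} is a pair $P=(U,R)$ with $R\in[0,1]$. Set $m=\E[R\mid U]$ and $I=\E[\kl(R\|m)\mid U]$. For $\gamma\ge0$, define
\begin{align*}
F_\on(P,\gamma)&=V(R)-V(m+\gamma I),&
F_\fr(P,\gamma)&=V(R)-V(m)-\gamma\max I,\\
G_s(\gamma)&=\sup_PF_s(P,\gamma),&
\Psi_s(T,N)&=\inf_{\gamma\ge0}\{\gamma\log N+TG_s(\gamma)\}.
\end{align*}
\end{definition}

Think of the \emph{type} $U$ as what is known about a random response, and of $R$ as its reward. Then $I\in[0,\log2]$ is the information gained by labeling it, and $\gamma$ is the price of information. The \emph{constant prior} $R\equiv1/2$ has $F_s=0$. Hence $0\le G_\fr\le G_\on\le1$. Both $F_s$ and $G_s$ are nonincreasing and $1$-Lipschitz in $\gamma$.

\paragraph{Other notation.} Logarithms are natural, and $\kl(r\|m)$ is the KL divergence between $\Ber(r)$ and $\Ber(m)$. At a fixed prompt we identify distributions with their densities relative to $\pi_0$. We write $\langle g\rangle=\E_{a\sim\pi_0}g(a)$ and $J_r(w)=\langle wr-\varphi(w)\rangle$.

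\section{Information-based Exploration}

\subsection{Algorithm Design}

The learner keeps a positive probability vector $p$ on $\Pi$. Let $w_i$ be the density of $\pi^i$ at the current prompt. The learner jointly chooses a policy $v$, a sampling density $q$, and a score $z_i(a,y)\in\mathbb R$ for each policy and each possible observation.

Let $\mathcal Z(p)$ be the set of such triples with $\langle\varphi(v)\rangle<\infty$, $q>0$, and
\begin{equation}\label{eq:feas}
\sum_ip_i\exp\big(z_i(a,y)/q(a)\big)\le1\qquad\text{for all }a,y.
\end{equation}
In the on-policy protocol we also require $q=v$. The quantity to be controlled is the regret against $\pi^i$, minus $\gamma$ times the expected score of $\pi^i$:
\[
\mathcal L(v,q,z;i,r)=J_r(w_i)-J_r(v)-\gamma\big\langle r\,z_i(\cdot,1)+(1-r)\,z_i(\cdot,0)\big\rangle.
\]

\begin{algorithm}[h]
\caption{Information-based Exploration}\label{alg}
\begin{algorithmic}[1]
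\STATE \textbf{Input:} $f,\eta,\pi_0,\Pi$, protocol $s$, price $\gamma\ge0$, tolerance $\xi>0$
\STATE Set $p_i\gets1/N$ for all $i$
\FOR{$t=1,\dots,T$}
\STATE Observe $x_t$ and find $(v,q,z)\in\mathcal Z(p)$ with $\max_{i,r}\mathcal L(v,q,z;i,r)\le G_s(\gamma)+\xi$
\STATE Deploy $v$, sample $a_t$ according to $q$, and observe $y_t$
\STATE Multiply each $p_i$ by $\exp(z_i(a_t,y_t)/q(a_t))$ and normalize
\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{Theoretical Analysis}

\begin{theorem}\label{thm:upper}
For every $f,\eta,T,N$ and either protocol, Step 4 of Algorithm~\ref{alg} is feasible, and the regret against every environment is at most $\gamma\log N+T(G_s(\gamma)+\xi)$. Consequently,
\[
\Reg_s(T,N)\le\Psi_s(T,N).
\]
\end{theorem}

\begin{remark}
Suppose that prompts are i.i.d.\ and the reward is fixed but arbitrary. The weights in round $t$ define a policy at every prompt. By concavity, the average of these $T$ policies has expected value within $\gamma\log N/T+G_s(\gamma)+\xi$ of the best policy in $\Pi$.
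\end{remark}

\begin{proof}[Proof sketch]
Step 4 is a convex problem. By duality it suffices to answer a known distribution over $(i,r)$. Take $U$ to be a reference response and $R$ its expected reward given $i$. The comparator then earns at most $V(R)$. With Bayesian scores, the best on-policy answer is the regularized optimum for the reward $m+\gamma I$, that is, the mean plus an information bonus. Appendix~\ref{app:upper} has the full proof.
\end{proof}

\section{A Matching Lower Bound}

\subsection{Prompt Design}\label{sec:prompts}

Call a prior \emph{$M$-uniform} if, given $U=u$, the reward $R$ is uniform on a list $(r_{u,j})_{j\in\mathbb Z_M}$, with repetitions allowed. Such a prior defines responses $(u,j)$ with reference probabilities $\PP(U=u)/M$. Each \emph{shift} $\ell\in\mathbb Z_M$ defines a reward
\[
r^{(\ell)}(u,j)=r_{u,j+\ell}.
\]
Every shift has optimal value $V(R)$.

A prompt consists of an $M$-uniform prior and a vector $(\ell(1),\dots,\ell(N))$ of shifts. At this prompt, $r^i$ is $r^{(\ell(i))}$, and $\pi^i$ is an optimal policy for it. The environment draws a hidden index $\theta$ uniformly from $\{1,\dots,N\}$ and always uses $r^\theta$. In each round it chooses a prior and draws $N$ fresh independent uniform shifts. The learner sees the whole prompt.

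\subsection{Theoretical Analysis}

\begin{theorem}\label{thm:lower}
Let $s\in\{\on,\fr\}$.
\begin{enumerate}
\item[(a)] Suppose that $(f,\eta)$ has cap $C$. If $0<\delta\le1/10$ and $\log N\ge3\delta^{-3}\log(3CT)$, then
\[
(1-8\delta)\Psi_s(T,N)-1/T\ \le\ \Reg_s(T,N)\ \le\ \Psi_s(T,N).
\]
\item[(b)] For every $f$ and $\eta$, with or without a cap, and every $\tau>0$,
\[
\lim_{N\to\infty}\frac{\Reg_s(\lceil\tau\log N\rceil,N)}{\log N}
=\psi_s(\tau):=\inf_{\gamma\ge0}\{\gamma+\tau G_s(\gamma)\}.
\]
\item[(c)] Both statements hold in the realizable setting. If, in addition, prompts are i.i.d.\ from a known distribution, the lower bounds hold with $\Psi_s/2$ and $\psi_s/2$ in place of $\Psi_s$ and $\psi_s$.
\end{enumerate}
\end{theorem}

\begin{remark}
For reverse KL, the condition in (a) reads $\log N\gg\eta+\log T$. When $\log N$ is proportional to the number of parameters of a large model, this is a mild requirement.
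\end{remark}

\begin{proof}[Proof sketch]
If the true shift were uniform and independent of the learner's decision, a nearly optimal prior for the price $\gamma$ would force regret about $G_s(\gamma)+\gamma I_t$ in round $t$, where $I_t$ is the information collected. With one fixed prior, the learner could identify $\theta$ early, or it could decline to explore. This loses up to a factor of two.

The environment prevents both by adjusting the price. It raises $\gamma$ when the learner's information runs ahead of a linear schedule, and lowers it otherwise. This forces total regret close to $\Psi_s$ while keeping total information below $\log N$.

It remains to justify the independence, since the learner can tailor its queries to the visible shifts. We show that tailoring has little effect while the likelihood ratio of $\theta$ is well below $N$. A moment bound then shows that the ratio stays there. Appendix~\ref{app:lower} has the full proof.
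\end{proof}

\section{From Generic to Specific $f$}

Adding a multiple of $w-1$ to $f(w)$ does not change $D_f$. In this section we normalize $f'(1)=0$ whenever this derivative exists. Let $\varphi^*(u)=\sup_{w\ge0}\{uw-\varphi(w)\}$. All results below are proved in Appendix~\ref{app:specific}.

\begin{assumption}\label{ass}
The function $f$ is strictly convex on its domain, finite near $1$, and differentiable at $1$. The conjugate $\varphi^*$ is finite on a neighborhood of $[-1,1]$.
\end{assumption}

Then $H=(\varphi^*)'$ is continuous, nonnegative and nondecreasing on that neighborhood, and it equals $1$ only at $0$. In the notation of \cite{wu26}, $H(u)=h(\eta u)$ with $h=(f')^{-1}$. For $r,m,\lambda\in[0,1]$, put
\[
Q(r,m,\lambda)=\varphi^*(r-\lambda)-\varphi^*(m-\lambda)-H(m-\lambda)(r-m),
\qquad
S(m,\lambda)=\sup_{r\ne m}\frac{Q(r,m,\lambda)}{\kl(r\|m)},
\]
with $S=0$ when $m\in\{0,1\}$. The numerator is the gain from discovering that a response believed to have reward $m$ has reward $r$. The denominator is the evidence for this supplied by one label.

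\begin{theorem}\label{thm:gamma}
Under Assumption~\ref{ass}, define
\[
\Gamma_\on=\sup_{m,\lambda\in[0,1]}\frac{S(m,\lambda)}{H(m-\lambda)},
\qquad
\Gamma_\fr=\sup\big\{\E S(m,\lambda):\E H(m-\lambda)=1\big\}.
\]
Here $0/0=0$, and the second supremum is over $\lambda\in[0,1]$ and finitely valued random $m\in[0,1]$. Then $\Reg_s(T,N)\le\Gamma_s\log N$ for all $T$ and all $N\ge2$, and
\[
\lim_{N\to\infty}\ \sup_T\frac{\Reg_s(T,N)}{\log N}=\Gamma_s\in[0,\infty].
\]
\end{theorem}

\begin{remark}
Letting $r\to m$ gives $S(m,\lambda)\ge\eta\,m(1-m)\,h'(\eta(m-\lambda))$ wherever $h'$ exists. Substituting this local bound in $\Gamma_\on$ and $\Gamma_\fr$ gives $\max h'/h$ and $\max\E_{\pi_0}h'$, apart from $\eta$ and the label variance. These are the expressions that define $\mathcal C$ and $\mathcal M$ in \cite{wu26}. So both quantities are unavoidable in our model. They do not determine the regret, because large deviations of the reward can cost exponentially more than small ones.
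\end{remark}

\begin{theorem}\label{thm:tri}
Let $f$ be finite and twice continuously differentiable on $(0,\infty)$, with $f''>0$ and $f'(1)=0$. The following hold as $\tau=T/\log N\to\infty$.
\begin{enumerate}
\item[(i)] If $f'(\infty)<\eta$, then $\psi_\on(\tau)$ and $\psi_\fr(\tau)$ are both $\Theta(\tau)$.
\item[(ii)] If $f'(\infty)>\eta$ and $f'(0+)>-\eta$, then $\psi_\on(\tau)=\Theta(\sqrt\tau)$. If also $\inf_{(0,1]}f''>0$, then $\psi_\fr$ is bounded.
\item[(iii)] If $f'(\infty)>\eta$ and $f'(0+)<-\eta$, then both functions are bounded.
\end{enumerate}
\end{theorem}

The slope at infinity decides whether a rare response can take over the optimal policy. The slope at zero decides whether the policy can stop sampling a response altogether.

\begin{table}[h]
\centering
\caption{Minimax regret divided by $\log N$, as $\tau=T/\log N\to\infty$. Entries without $\tau$ are the constants $\Gamma_s$, and their asymptotics refer to $\eta\to\infty$.}\label{tab}
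\smallskip
\begin{tabular}{llll}
\toprule
Divergence & $f(w)$ & On-policy & Free exploration\\
\midrule
Reverse KL & $w\log w$ & $\sim e^\eta/(\eta\log\eta)$ & the same\\
Forward KL, $\eta>1$ & $-\log w$ & $\Theta(\tau)$ & $\Theta(\tau)$\\
JS, $\eta>\log2$ & $w\log w-(w+1)\log\frac{w+1}2$ & $\Theta(\tau)$ & $\Theta(\tau)$\\
$\chi^2$, $\eta>2$ & $(w-1)^2$ & $\Theta(\sqrt\tau)$ & $\eta/8$\\
$\chi^2$ + reverse KL & $(w-1)^2+w\log w$ & $e^{(1+o(1))\eta}$ & $\Theta(\eta)$\\
Reverse + forward KL & $w\log w-\log w$ & $e^{(1+o(1))\eta}$ & $e^{(1+o(1))\eta}$\\
$\chi^2$ + forward KL & $(w-1)^2-\log w$ & $\Theta(\eta^2)$ & $\Theta(\eta)$\\
\bottomrule
\end{tabular}
\end{table}

Table~\ref{tab} suggests three comparisons.

$\bullet$ For reverse KL we have $G_\on=G_\fr$, so free exploration gains nothing to leading order at any $\tau$. The exact constant is
\begin{equation}\label{eq:klconst}
\Gamma_\on=\Gamma_\fr=\sup_{r\ne m}\frac{e^{\eta(r-m)}-1-\eta(r-m)}{\eta\,\kl(r\|m)}.
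\end{equation}

$\bullet$ The mixtures in the fifth and sixth rows have a smaller $\mathcal C$ than KL \cite{wu26}. For large classes, their on-policy regret nevertheless has the same exponent as that of KL.

$\bullet$ Adding forward KL to $\chi^2$ gives on-policy regret that is bounded in $T$ and polynomial in $\eta$. For large $\eta$, neither component alone has bounded regret.

Finally, the theory covers the case of no regularization. Take $K$ responses, a uniform reference policy, and $f=0$ on $[0,K]$ with $f=\infty$ beyond. This is the problem of bandits with expert advice, in which each of $N$ experts recommends an arm before the learner acts.

\begin{theorem}\label{thm:experts}
If $(f,\eta)$ has cap $C$, then $\Reg_\on(T,N)\le\sqrt{(C-1)T\log N/2}$. For $K\ge2$ arms, $N$ experts and rewards in $[0,1]$, the minimax regret is
\[
(1-o(1))\sqrt{(K-1)\,T\log N/2}
\]
whenever $\log K/\log N\to0$ and $K\log N/T\to0$. The lower bound holds with i.i.d.\ advice and rewards.
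\end{theorem}

\section{Related Works}

\paragraph{Theory of regularized RLHF.}
Zhao et al.\ \cite{zhao25} prove logarithmic KL-regularized regret in terms of the eluder dimension, and Wu et al.\ \cite{wu26} treat a family of $f$-divergences. Ji et al.\ \cite{ji26} give nearly matching bounds for KL-regularized multi-armed bandits. Minimax regularized regret is also the subject of \cite{mirror}, whose text we have not seen. For general preferences, \cite{lee26,nan26} prove polylogarithmic regret under a realizable preference model.

The closest online result is due to Wang, Hong and Wang \cite{wang26}. For KL, i.i.d.\ prompts and a realizable reward class, they prove regret $O(\eta e^{2\eta}\log T\log(NT/\delta))$ with probability $1-\delta$. In expectation, our bound \eqref{eq:klconst} halves the exponent, removes the dependence on $T$, and needs neither realizability nor i.i.d.\ prompts.

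Offline, Zhao et al.\ \cite{zhao26} show under realizability that strongly convex $f$ gives a gap $\widetilde O(\eta\log N/n)$ from $n$ samples, with no coverage condition. Our $\Theta(\eta)$ entries are online, assumption-free counterparts of this. Forward KL under single-policy coverage is studied in \cite{zhao26b}.

\paragraph{Information and regret.}
The trade-off between regret and information was developed by Russo and Van Roy \cite{rvr16}, and our proof of the square-root bound in Theorem~\ref{thm:experts} follows their analysis of Thompson sampling. The duality behind Algorithm~\ref{alg} comes from \cite{ls20,lg21,frss22,xz23}. The function $G_s$ is a Bayesian relative of the decision-estimation coefficient \cite{fkqr21}. For a general model class, the upper and lower bounds of that theory are separated by an estimation factor such as $\log N$. Theorem~\ref{thm:lower} shows that for the worst contextual class, the upper bound is exact. Our price adjustment is a form of Blackwell approachability \cite{blackwell56}. The random shifts and the likelihood threshold are inspired by channel resolvability \cite{hv93}.

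\paragraph{Expert advice.}
With full information, the constant in $\sqrt{T\log N/2}$ is due to \cite{cb97}, and sharp constants for $O(\log N)$ regret are due to \cite{hkw98,vovk98}. For bandit feedback, Auer et al.\ \cite{auer02} prove the bound $O(\sqrt{KT\log N})$. Seldin and Lugosi \cite{sl16} match it up to a factor $\sqrt{\log K}$, and Chase, Ito and Mehalel \cite{cim25} establish the order $\sqrt{KT\log(N/K)}$. We know of no earlier determination of the leading constant for general $K$.

\section{Conclusion}

For large policy classes, one variational formula gives the minimax regret of $f$-divergence regularized RLHF for every convex $f$. Its value is the same whether the reward is adversarial or comes from a known class. Regularizers and sampling protocols can therefore be compared through their actual costs. These costs depend on the behavior of $f$ near zero and near infinity, as well as on its local curvature.

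\begin{thebibliography}{99}\small
\bibitem{auer02} P. Auer, N. Cesa-Bianchi, Y. Freund, R. Schapire. The nonstochastic multiarmed bandit problem. \emph{SIAM J. Comput.}, 2002.
\bibitem{azar24} M. G. Azar et al. A general theoretical paradigm to understand learning from human preferences. \emph{AISTATS}, 2024.
\bibitem{bt07} A. Ben-Tal, M. Teboulle. An old-new concept of convex risk measures: the optimized certainty equivalent. \emph{Math. Finance}, 2007.
\bibitem{blackwell56} D. Blackwell. An analog of the minimax theorem for vector payoffs. \emph{Pacific J. Math.}, 1956.
\bibitem{cb97} N. Cesa-Bianchi, Y. Freund, D. Haussler, D. Helmbold, R. Schapire, M. Warmuth. How to use expert advice. \emph{J. ACM}, 1997.
\bibitem{cim25} Z. Chase, S. Ito, I. Mehalel. A tight lower bound for non-stochastic multi-armed bandits with expert advice. Preprint, 2025.
\bibitem{fan53} K. Fan. Minimax theorems. \emph{Proc. Natl. Acad. Sci.}, 1953.
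\bibitem{fkqr21} D. Foster, S. Kakade, J. Qian, A. Rakhlin. The statistical complexity of interactive decision making. arXiv:2112.13487, 2021.
\bibitem{frss22} D. Foster, A. Rakhlin, A. Sekhari, K. Sridharan. On the complexity of adversarial decision making. \emph{NeurIPS}, 2022.
\bibitem{hv93} T. S. Han, S. Verd\'u. Approximation theory of output statistics. \emph{IEEE Trans. Inf. Theory}, 1993.
\bibitem{hkw98} D. Haussler, J. Kivinen, M. Warmuth. Sequential prediction of individual sequences under general loss functions. \emph{IEEE Trans. Inf. Theory}, 1998.
\bibitem{hong26} H. Hong, Z. Wang, Q. Gu, H. Wang. Online KL-regularized reinforcement learning with function approximation under misspecification. arXiv:2606.06053, 2026.
\bibitem{huang25} A. Huang et al. Correcting the mythos of KL-regularization: direct alignment without overoptimization via chi-squared preference optimization. \emph{ICLR}, 2025.
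\bibitem{ji26} K. Ji, Q. Zhao, H. Zhao, Q. Di, Q. Gu. Near-optimal regret for KL-regularized multi-armed bandits. arXiv:2603.02155, 2026.
\bibitem{lg21} T. Lattimore, A. Gy\"orgy. Mirror descent and the information ratio. \emph{COLT}, 2021.
\bibitem{ls20} T. Lattimore, C. Szepesv\'ari. Exploration by optimisation in partial monitoring. \emph{COLT}, 2020.
\bibitem{lee26} J. Lee, M. Hong, K.-S. Jun, C. Yun, S.-Y. Yun. Provably efficient regularized online RLHF with generalized bilinear preferences. arXiv:2602.23116, 2026.
\bibitem{mirror} Looking through the mirror: minimax-optimal regularized regrets in online learning and bandits. \emph{NeurIPS}, 2026.
\bibitem{munos24} R. Munos et al. Nash learning from human feedback. \emph{ICML}, 2024.
\bibitem{nan26} T. Nan, X. Li, C. Kroer, T. Lin. Efficient exploration for iterative Nash preference optimization. arXiv:2606.01382, 2026.
\bibitem{rvr16} D. Russo, B. Van Roy. An information-theoretic analysis of Thompson sampling. \emph{JMLR}, 2016.
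\bibitem{sl16} Y. Seldin, G. Lugosi. A lower bound for multi-armed bandits with expert advice. \emph{EWRL}, 2016.
\bibitem{vovk98} V. Vovk. A game of prediction with expert advice. \emph{J. Comput. Syst. Sci.}, 1998.
\bibitem{wang26} Z. Wang, H. Hong, H. Wang. When greedy sampling explores: KL-regularized contextual bandits without eluder-dimension dependence. arXiv:2609.13564, 2026.
\bibitem{wu26} D. Wu, C. Shi, J. Yang, C. Shen. $f$-Divergence regularized RLHF: two tales of sampling and unified analyses. \emph{ICML}, 2026. arXiv:2605.06977.
\bibitem{zhao25} H. Zhao, C. Ye, W. Xiong, Q. Gu, T. Zhang. Logarithmic regret for online KL-regularized reinforcement learning. \emph{ICML}, 2025.
\bibitem{zhao26} Q. Zhao, K. Ji, H. Zhao, T. Zhang, Q. Gu. Towards a sharp analysis of offline policy learning for $f$-divergence-regularized contextual bandits. \emph{ICLR}, 2026.
\bibitem{zhao26b} Q. Zhao, K. Ji, H. Zhao, Q. Gu. Fast rates for offline contextual bandits with forward-KL regularization under single-policy concentrability. arXiv:2605.09214, 2026.
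\end{thebibliography}

\appendix

\section{Limitations and Future Directions}

\begin{itemize}
\item Our formula concerns the worst class of size $N$. A class with small eluder dimension can be much easier, so the bounds of \cite{zhao25,wu26} can be better there.
\item Algorithm~\ref{alg} solves a convex problem with $O(N|\mathcal A_x|)$ variables in each round. We do not give an oracle-efficient version.
\item Regret is measured in expectation against a fixed comparator. We do not determine the constant for high-probability bounds. For i.i.d.\ prompts and general $f$, a factor of two remains.
\item The lower bound compares one response with a fixed baseline. We do not give the exact constant when the learner chooses both responses.
\end{itemize}

\section{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

We use the following minimax theorem \cite{fan53}. If $g_1,\dots,g_k$ are real convex functions on a convex set $\mathcal Z$, then $\inf_{\mathcal Z}\max_jg_j=\max_\mu\inf_{\mathcal Z}\sum_j\mu_jg_j$, where $\mu$ ranges over probability vectors.

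\paragraph{Feasibility.}
Constraint \eqref{eq:feas} is equivalent to $q(a)\log\sum_ip_ie^{z_i(a,y)/q(a)}\le0$. The left side is the perspective of a convex function, so $\mathcal Z(p)$ is convex. The loss $\mathcal L$ is convex in $(v,q,z)$ and affine in $r$. We may therefore restrict $r$ to $\{0,1\}^{\mathcal A_x}$. By the minimax theorem, it suffices to show that $\inf_{\mathcal Z(p)}\E_\mu\mathcal L\le G_s(\gamma)$ for every law $\mu$ of $(i,r)$.

Let $\mu_i$ be the marginal of $i$. For $\mu_i>0$, let $\bar r_i=\E_\mu[r\mid i]$, and put
\[
m(a)=\sum_i\mu_i\bar r_i(a),\qquad I(a)=\sum_i\mu_i\,\kl(\bar r_i(a)\|m(a)).
\]
Let $\mu(i|a,y)$ be the posterior of $i$ after observing $y\sim\Ber(\bar r_i(a))$. Take
\[
z_i(a,y)=q(a)\log\frac{\mu(i|a,y)}{p_i}.
\]
If a posterior probability vanishes, first mix the posterior with a small multiple of $p$ and then pass to the limit. For an outcome of probability zero, take $z=0$. These scores satisfy \eqref{eq:feas}, and
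\[
\E_\mu\big\langle rz_i(\cdot,1)+(1-r)z_i(\cdot,0)\big\rangle
=\langle qI\rangle+\sum_i\mu_i\log\frac{\mu_i}{p_i}\ge\langle qI\rangle.
\]
Hence
\begin{equation}\label{eq:dualbound}
\inf_{\mathcal Z(p)}\E_\mu\mathcal L\le\sum_i\mu_iJ_{\bar r_i}(w_i)-\sup_{v,q}\big\{J_m(v)+\gamma\langle qI\rangle\big\}.
\end{equation}
The restriction $q>0$ does not change the supremum, by concavity and mixing with the constant density $1$.

Draw $U\sim\pi_0(\cdot|x)$ and $i\sim\mu$ independently. Set $R=\bar r_i(U)$ and $W=w_i(U)$. The prior $(U,R)$ has conditional mean $m$ and information $I$. Since $\E W=1$, the first term in \eqref{eq:dualbound} is $\E[WR-\varphi(W)]\le V(R)$. The supremum is $V(m+\gamma I)$ on-policy, and $V(m)+\gamma\max I$ under free exploration. So \eqref{eq:dualbound} is at most $G_s(\gamma)$.

\paragraph{Regret.}
Fix $i$, and let $p^t$ be the weights at the start of round $t$. By \eqref{eq:feas}, the normalizing sum is at most one. Thus $\log(p^{t+1}_i/p^t_i)\ge z_i(a_t,y_t)/q(a_t)$. Take the expectation over $(a_t,y_t)$, conditionally on everything before them. Step 4 gives
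\[
J_t(\pi^i)-J_t(\pi_t)\le G_s(\gamma)+\xi+\gamma\,\E_{a_t,y_t}\log(p_i^{t+1}/p_i^t).
\]
Sum over $t$ and use $p_i^{T+1}/p_i^1\le N$. Letting $\xi\to0$ and optimizing $\gamma$ gives the bound on $\Reg_s$. \qed

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

Let $G_s^M$ and $\Psi_s^M$ be defined as $G_s$ and $\Psi_s$, but with the supremum restricted to $M$-uniform priors. Write $\Lambda=\log N$.

\begin{proposition}\label{prop:M}
Let $0<\delta\le1/10$ and $\Lambda\ge\delta^{-3}\log(eMT)$. In the realizable setting, the minimax regret is at least $(1-8\delta)\Psi_s^M-\delta/T$. With i.i.d.\ prompts, it is at least $(1-8\delta)\Psi_s^M/2-\delta/T$.
\end{proposition}

\subsection{Setup}

We may assume $\Psi_s^M>0$. Put $B=(1-5\delta)\Lambda$ and fix $0<\Xi<(1-5\delta)\Psi_s^M$. Since $G_s^M\ge0$, we have $\gamma B+TG_s^M(\gamma)>\Xi$ for all $\gamma$. So for each $\gamma\in[0,\Xi/B]$ there is an $M$-uniform prior $P_\gamma$ with
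\begin{equation}\label{eq:Pgamma}
F_s(P_\gamma,\gamma)\ge(\Xi-\gamma B)/T.
\end{equation}
The inequality can be made strict, so by continuity and compactness finitely many priors suffice. At $\gamma=\Xi/B$ we choose the constant prior, which satisfies \eqref{eq:Pgamma} with equality. These priors define a finite realizable problem as in Section~\ref{sec:prompts}.

Fix a learner. Let $m(a)$ and $I(a)$ refer to the prior used in round $t$ and the type of the response $a$. Define
\[
\Delta_t(\ell)=V(R)-J_{r^{(\ell)}}(\pi_t)\ge0,\qquad
\bar\Delta_t=\frac1M\sum_\ell\Delta_t(\ell),\qquad
I_t=\E_{a\sim q_t}I(a)\in[0,1].
\]
The actual regret in round $t$ is $\Delta_t(\ell_t(\theta))$. Averaging over shifts gives $\bar\Delta_t=V(R)-J_m(\pi_t)$. If the round uses $P_\gamma$, the definition of $F_s$ and \eqref{eq:Pgamma} therefore give, in either protocol,
\begin{equation}\label{eq:round}
\bar\Delta_t\ge F_s(P_\gamma,\gamma)+\gamma I_t\ge\frac\Xi T+\gamma\Big(I_t-\frac BT\Big).
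\end{equation}

Let $\mathcal F_t$ be the history through round $t$. It includes the learner's random seed but not $\theta$.

\subsection{Controlling the Information}

\begin{lemma}\label{lem:control}
There is a rule for choosing the priors from the past, and a stopping time $n\le T$, such that on every path
\[
\sum_{t\le n}I_t\le(1+\delta)B+1
\qquad\text{and}\qquad
\sum_{t\le n}\bar\Delta_t\ge(1-\delta)\Xi.
\]
With one fixed prior, the same holds with $\Xi/2$ in place of $(1-\delta)\Xi$.
\end{lemma}

\begin{proof}
For a fixed prior, take $\gamma=\Xi/(2B)$. Let $n$ be the first time that $\sum_tI_t$ reaches $B$, or $T$ if it never does. By \eqref{eq:round}, $\bar\Delta_t\ge\frac\Xi2(1/T+I_t/B)$, and both claims follow.

For the adaptive rule, take $n=T$ and set
\[
e_t=\sum_{k\le t}I_k-\frac{tB}T,\qquad
\chi(e)=\min\Big\{1,\frac{\max\{e,0\}}{\delta B}\Big\},\qquad
\gamma_t=\frac\Xi B\,\chi(e_{t-1}).
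\]
Round $t$ uses $P_{\gamma_t}$. If $e_{t-1}\ge\delta B$, this is the constant prior and $I_t=0$. Hence $e_t\le\delta B+1$ for all $t$, which is the first claim. Summing \eqref{eq:round} gives
\[
\sum_t\bar\Delta_t\ge\Xi+\frac\Xi B\sum_t\chi(e_{t-1})(e_t-e_{t-1}).
\]

If $B>T$, then $e_t\le0$ throughout and the last sum vanishes. Otherwise $(e_t-e_{t-1})^2\le I_t+B/T$, so these squares sum to at most $3B$. The function $\Phi(e)=\int_0^e\chi$ is nonnegative, vanishes at $e_0=0$, and has a $1/(\delta B)$-Lipschitz derivative. Therefore
\[
\sum_t\chi(e_{t-1})(e_t-e_{t-1})\ge\Phi(e_T)-\frac{3B}{2\delta B}\ge-\frac3{2\delta}.
\]
Since $B\ge\delta^{-3}/2$, we have $3/(2\delta B)\le\delta$. This proves the second claim.
\end{proof}

\subsection{The True Shift Looks Uniform}

Let $\PP_i$ be the law of the interaction when $\theta=i$. Let $\PP_0$ be its law when the same rules choose prompts and decisions, but $y_t\sim\Ber(m(a_t))$. The symbols $\PP$ and $\E$ refer to the experiment with uniform $\theta$.

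Let $Z_\ell(a,y)$ be the likelihood ratio of $\Ber(r^{(\ell)}(a))$ to $\Ber(m(a))$ at $y$. The second law is the average of the $M$ shifted laws, so $0\le Z_\ell\le M$. The density of $\PP_i$ with respect to $\PP_0$ on $\mathcal F_t$ is
\[
L_t(i)=\prod_{k\le t}Z_{\ell_k(i)}(a_k,y_k),
\]
where each factor uses the prior of its own round.

\begin{lemma}\label{lem:decouple}
Let $\kappa>0$. Let $c_1,\dots,c_N\in[0,1]$ be $\mathcal F_{t-1}$-measurable, with $c_i=0$ whenever $L_{t-1}(i)>\kappa N$. Let $g:\mathbb Z_M\to\mathbb R$ depend on $\mathcal F_{t-1}$ and $x_t$, with mean $\bar g$ and $\max g-\min g\le b$ for a constant $b$. Then
\[
\big|\E\big[c_\theta\,(g(\ell_t(\theta))-\bar g)\big]\big|\le b\sqrt{M\kappa}.
\]
\end{lemma}

\begin{proof}
Put $\omega_i=c_iL_{t-1}(i)/N$. Then $\omega_i\le\kappa$ and $\E_0\sum_i\omega_i\le1$. By a change of measure, the expectation in question equals $\E_0\sum_\ell g(\ell)Y_\ell$, where
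\[
Y_\ell=\sum_i\omega_i\big(\mathbf 1\{\ell_t(i)=\ell\}-1/M\big).
\]
Given $\mathcal F_{t-1}$, the shifts are independent and uniform. Hence $\E_0Y_\ell^2\le\E_0\sum_i\omega_i^2/M\le\kappa/M$. Since $\sum_\ell Y_\ell=0$, we may subtract $\min g$ from $g$. The expectation is then at most $b\sum_\ell\E_0|Y_\ell|\le b\sqrt{M\kappa}$ in absolute value.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:M}]
Use either rule from Lemma~\ref{lem:control}, and set
\[
\alpha=\frac{\delta}{\log(eM)},\qquad\kappa=\frac{\delta^2}{4MT^4}.
\]
The hypothesis on $\Lambda$ gives $\log(1/\kappa)\le4/\delta+4\log(MT)\le\delta\Lambda$. Also $e^\delta(1+\delta)(1-5\delta)\le1-3\delta$ and $\delta\Lambda\ge2$. Lemma~\ref{lem:control} therefore gives
\begin{equation}\label{eq:budget}
e^\delta\sum_{t\le n}I_t\le(1-2\delta)\Lambda.
\end{equation}
Define
\[
X_t(i)=\Big(\frac{L_t(i)}{\kappa N}\Big)^{\alpha}\exp\Big(\alpha(1-2\delta)\Lambda-\alpha e^\delta\sum_{k\le t}I_k\Big),
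\qquad
\sigma_i=\inf\{t:X_t(i)\ge1\}.
\]
Then $X_0(i)\le e^{-\alpha\delta\Lambda}\le e^{-1/\delta}\le\delta$. The event $A_t(i)=\{t\le n\wedge\sigma_i\}$ belongs to $\mathcal F_{t-1}$. On this event $X_{t-1}(i)<1$, and so $L_{t-1}(i)<\kappa N$ by \eqref{eq:budget}.

\emph{The likelihood ratio stays small.}
For $z\in[0,M]$,
\[
z^{1+\alpha}-1-(1+\alpha)(z-1)\le\alpha e^\delta\,(z\log z-z+1).
\]
Indeed, both sides and their first derivatives vanish at $1$, and the second derivatives are ordered because $(1+\alpha)M^\alpha\le e^\delta$. Apply this to $Z_\ell(a,y)$, with $a\sim q_t$ and $y\sim\Ber(m(a))$, and average over $\ell$. We obtain
\begin{equation}\label{eq:moment}
\frac1M\sum_\ell\E_{a,y}Z_\ell^{1+\alpha}\le1+\alpha e^\delta I_t.
\end{equation}
Let $g(\ell)=e^{-\alpha e^\delta I_t}\,\E_{a,y}Z_\ell^{1+\alpha}$. Then $\bar g\le1$ and $0\le g\le M^\alpha\le2$. Moreover,
\[
\E[X_t(\theta)\mid\mathcal F_{t-1},x_t,\theta]=X_{t-1}(\theta)\,g(\ell_t(\theta)).
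\]
Apply Lemma~\ref{lem:decouple} with $c_i=X_{t-1}(i)\mathbf 1_{A_t(i)}$ and sum over $t$. This gives
\[
\PP(\sigma_\theta\le n)\le\E X_{n\wedge\sigma_\theta}(\theta)\le\delta+2T\sqrt{M\kappa}\le2\delta.
\]

\emph{The regret is large.}
The function $\Delta_t(\ell)$ depends on $\ell$ only through the expected reward of $\pi_t$, so its range has length at most $1$. Use $\Delta_t\ge0$ and apply Lemma~\ref{lem:decouple} with $c_i=\mathbf 1_{A_t(i)}$:
\[
\E\sum_{t\le T}\Delta_t(\ell_t(\theta))
\ge\E\sum_{t\le T}\mathbf 1_{A_t(\theta)}\bar\Delta_t-T\sqrt{M\kappa}
\ge\E\Big[\mathbf 1\{\sigma_\theta>n\}\sum_{t\le n}\bar\Delta_t\Big]-\frac\delta T.
\]
For the adaptive rule, this is at least $(1-2\delta)(1-\delta)\Xi-\delta/T$. For the fixed prior, whose prompts are i.i.d., it is at least $(1-2\delta)\Xi/2-\delta/T$. Some value of $\theta$ has at least the average regret. Now let $\Xi\uparrow(1-5\delta)\Psi_s^M$.
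\end{proof}

\subsection{Completing the Proof}

Take any prior $P=(U,R)$. For each type, cut the quantile function of $R$ into $M$ intervals of equal length, and replace it by its average on each interval. This gives an $M$-uniform prior $P'=(U,R')$.

The mean $m$ is unchanged, and $I$ does not increase, by convexity of $\kl$. The oscillations of a quantile function over the $M$ intervals sum to at most one, so $\E|R-R'|\le1/M$. If $W$ attains $V(R)$, it follows that
\begin{equation}\label{eq:disc}
F_s(P',\gamma)\ge F_s(P,\gamma)-\frac{\max W}M\qquad\text{for all }\gamma.
\end{equation}

For (a), take $M=\lceil2CT^2\rceil$. Then $\log(eMT)\le3\log(3CT)$, and \eqref{eq:disc} gives $\Psi_s^M\ge\Psi_s-1/(2T)$. Apply Proposition~\ref{prop:M} and Theorem~\ref{thm:upper}.

For (b), each fixed prior has $\max W<\infty$, so \eqref{eq:disc} shows that $G_s^M\to G_s$ pointwise. These functions are $1$-Lipschitz, so the convergence is uniform on $[0,\tau]$. They take values in $[0,1]$, so only $\gamma\le\tau$ matters in the infimum that defines $\psi_s(\tau)$. Apply Proposition~\ref{prop:M}, let $N\to\infty$, and then let $M\to\infty$ and $\delta\to0$. Theorem~\ref{thm:upper} gives the matching upper bound.

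Part (c) follows from the same arguments, because Proposition~\ref{prop:M} covers both the realizable and the i.i.d.\ case. \qed

\section{Constants under Different Divergences}\label{app:specific}

\subsection{Proof of Theorem~\ref{thm:gamma}}

Fenchel's inequality gives
\begin{equation}\label{eq:fenchel}
V(X)\le\lambda+\E\varphi^*(X-\lambda)\qquad\text{for all }\lambda.
\end{equation}
Equality holds if $\E H(X-\lambda)=1$, with maximizer $W=H(X-\lambda)$. Call such a $\lambda$ a \emph{multiplier} for $X$. If $X\in[0,1]$, the intermediate value theorem gives a multiplier in $[0,1]$. In particular, $H(1)$ is a cap.

We show that $G_s(\gamma)=0$ exactly when $\gamma\ge\Gamma_s$. The upper bound then follows from Theorem~\ref{thm:upper}. For the limit, take $\gamma_0<\Gamma_s$. Monotonicity of $G_s$ gives $\psi_s(\tau)\ge\min\{\gamma_0,\tau G_s(\gamma_0)\}$, which equals $\gamma_0$ for large $\tau$. Theorem~\ref{thm:lower}(b) then finishes the proof.

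\paragraph{Sufficiency.}
For every prior and every $\lambda\in[0,1]$,
\begin{equation}\label{eq:suff}
\E[\varphi^*(R-\lambda)\mid U]=\varphi^*(m-\lambda)+\E[Q(R,m,\lambda)\mid U]\le\varphi^*(m-\lambda)+S(m,\lambda)I.
\end{equation}
Under free exploration, let $\lambda$ be a multiplier for $m$. Then \eqref{eq:fenchel} and \eqref{eq:suff} give $V(R)-V(m)\le\Gamma_\fr\max I$.

On-policy, let $\gamma\ge\Gamma_\on$, and let $\lambda$ be a multiplier for $X=\min\{m+\gamma I,1\}$. By convexity, the right side of \eqref{eq:suff} is at most $\varphi^*(m+\gamma I-\lambda)$. The left side is also at most $\varphi^*(1-\lambda)$, because $\varphi^*$ is nondecreasing. So it is at most $\varphi^*(X-\lambda)$. Hence $V(R)\le V(X)\le V(m+\gamma I)$.

\paragraph{Necessity.}
Given $m\in(0,1)$ and $r\ne m$, consider the following perturbation of the constant reward $m$:
\begin{equation}\label{eq:perturb}
R=r\ \text{ with probability }\varepsilon,\qquad
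R=m-\frac{\varepsilon(r-m)}{1-\varepsilon}\ \text{ otherwise}.
\end{equation}
Its mean is $m$. As $\varepsilon\to0$, uniformly in $\lambda\in[0,1]$,
\begin{equation}\label{eq:expand}
I=\varepsilon\,\kl(r\|m)+o(\varepsilon),\qquad
\E\varphi^*(R-\lambda)=\varphi^*(m-\lambda)+\varepsilon Q(r,m,\lambda)+o(\varepsilon).
\end{equation}

Suppose $\gamma<\Gamma_\on$. Choose $r,m,\lambda$ with $Q(r,m,\lambda)>\gamma H(m-\lambda)\kl(r\|m)$. Form a prior with two types. The first has mass $\beta$ and reward \eqref{eq:perturb}. The second has the constant reward $\lambda$. Let $\lambda'$ be a multiplier for the resulting $R$. Since $H$ equals $1$ only at $0$, we have $\lambda'\to\lambda$ as $\beta\to0$, uniformly in $\varepsilon$. Using $\lambda'$ in \eqref{eq:fenchel} for both terms of $F_\on$ gives
\[
F_\on\ge\beta\varepsilon\big[Q(r,m,\lambda')-\gamma H(m-\lambda')\kl(r\|m)\big]+o(\varepsilon).
\]
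This is positive if we first fix a small $\beta$ and then take $\varepsilon$ small.

Suppose $\gamma<\Gamma_\fr$. Choose a random $m$ with multiplier $\lambda$ and $\E S(m,\lambda)>\gamma$. Mixing in a small atom at $m=\lambda$ preserves both properties and makes the multiplier unique. Let the types be the values $m_u$ of $m$. For each $m_u\in(0,1)$ choose $r_u\ne m_u$, in such a way that
\[
\sum_{u:\,0<m_u<1}\PP(U=u)\,\frac{Q(r_u,m_u,\lambda)}{\kl(r_u\|m_u)}>\gamma.
\]
Perturb each such type as in \eqref{eq:perturb}, with probability $\varepsilon/\kl(r_u\|m_u)$. Then $\max I=\varepsilon+o(\varepsilon)$. By continuity and uniqueness, the multipliers for $R$ tend to $\lambda$. By \eqref{eq:fenchel} and \eqref{eq:expand}, $V(R)-V(m)$ is at least $\varepsilon$ times the displayed sum, up to $o(\varepsilon)$. So $F_\fr>0$ for small $\varepsilon$. \qed

\subsection{Proof of Theorem~\ref{thm:experts}}

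\paragraph{Upper bound.}
Let $W\le C$ attain $V(R)$, and put $\bar w=\E[W\mid U]$. Then $\operatorname{Var}(W\mid U)\le\bar w(C-\bar w)$. Pinsker's inequality gives $\operatorname{Var}(R\mid U)\le I/2$. Use $\bar w$ as a candidate in $V(m+\gamma I)$. Since $\E\varphi(\bar w)\le\E\varphi(W)$,
\begin{align}
F_\on(P,\gamma)&\le\E\big[\operatorname{Cov}(W,R\mid U)-\gamma\bar wI\big]\notag\\
&\le\E\Big[\sqrt{(C-\bar w)\bar wI/2}-\gamma\bar wI\Big]
\le\frac{\E[C-\bar w]}{8\gamma}=\frac{C-1}{8\gamma}.\label{eq:sqrt}
\end{align}
Optimizing $\gamma$ in Theorem~\ref{thm:upper} proves the first claim. The case $C=K$ is the upper bound for expert advice.

\paragraph{Lower bound.}
Fix $0<\delta\le1/10$ and let $B=(1-5\delta)\Lambda$. Use a single type, $M=K$, and the reward list
\[
r_j=\frac12+\varepsilon\Big(\mathbf 1\{j=0\}-\frac1K\Big),
\qquad
\varepsilon=K\sqrt{\frac{(1-\delta)B}{2(K-1)T}}.
\]
In the stated regime $\varepsilon\to0$. The power series of $\kl$ gives $\kl(\frac12+x\|\frac12)\le2x^2(1+2x^2)$ for $|x|\le1/2$. So eventually, for every learner and every round,
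\[
I_t\le2(1+2\varepsilon^2)\varepsilon^2\frac{K-1}{K^2}\le\frac BT,
\qquad
\bar\Delta_t=\varepsilon\Big(1-\frac1K\Big).
\]

Use this prior in every round, and follow the proof of Proposition~\ref{prop:M} with $n=T$ and $\kappa=\delta^2/(K^3\Lambda^2)$. Inequality \eqref{eq:budget} holds. Since $\log K=o(\Lambda)$, eventually $\log(1/\kappa)\le\delta\Lambda$ and $X_0\le\delta$. Only the two applications of Lemma~\ref{lem:decouple} change, and now $\sqrt{M\kappa}=\delta/(K\Lambda)$.

In the first, every moment $\E_{a,y}Z_\ell^{1+\alpha}$ is at least one. By \eqref{eq:moment}, the range of $g$ has length at most $K\alpha e^\delta I_t\le K\Lambda/T$. The errors sum to at most $\delta$, so again $\PP(\sigma_\theta\le T)\le2\delta$.

In the second, the range of $\Delta_t$ has length at most $\varepsilon$. The errors sum to at most $\delta T\varepsilon$. The regret is therefore at least
\[
(1-4\delta)\,T\varepsilon\Big(1-\frac1K\Big)=(1-4\delta)\sqrt{(1-\delta)(1-5\delta)(K-1)T\Lambda/2}.
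\]
Let $\delta\to0$. \qed

\subsection{Proof of Theorem~\ref{thm:tri}}

We first record a bound under Assumption~\ref{ass}. If $H$ is $L$-Lipschitz on $[-1,1]$, then $Q\le L(r-m)^2/2$. Pinsker's inequality gives $S\le L/4$, so
\begin{equation}\label{eq:lip}
\Gamma_\fr\le\frac L4,\qquad\Gamma_\on\le\frac{L}{4H(-1)}.
\end{equation}
In cases (ii) and (iii), Assumption~\ref{ass} holds, and $H'=\eta/f''(H)$ wherever $H>0$. In case (iii) we also have $H(-1)>0$. Thus \eqref{eq:lip} proves (iii) and the second claim of (ii).

\paragraph{Case (i).}
Take a single type with $R\sim\Ber(\varepsilon)$. Then $m,I\to0$ as $\varepsilon\to0$. For $\beta\in(0,1)$, the candidate $W=1-\beta+\beta R/\varepsilon$ shows that
\[
\liminf_{\varepsilon\to0}V(R)\ge\beta\big(1-f'(\infty)/\eta\big)-\varphi(1-\beta).
\]
Since $\varphi(1-\beta)=o(\beta)$, the right side is a constant $c>0$ for a small fixed $\beta$. Hence $c\le G_s(\gamma)\le1$ for all $\gamma$, and $\psi_s(\tau)=\Theta(\tau)$.

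\paragraph{Case (ii).}
The upper bound follows from \eqref{eq:sqrt}. For the lower bound, $H$ vanishes on $(-\infty,f'(0+)/\eta]$, and $f'(0+)/\eta>-1$. Fix $c>0$ with $3c-1<f'(0+)/\eta$. Then fix $\beta>0$ so small that $w=1/(1-\beta)$ satisfies $\varphi'(w)\le c$.

Take two types. The first has mass $1-\beta$ and reward $1$. The second has mass $\beta$ and reward \eqref{eq:perturb}, with $m=c$ and $r=1$. By \eqref{eq:expand}, for large $\gamma$ we may choose $\varepsilon=\Theta(1/\gamma)$ with $\gamma I\le c$.

The number $\lambda=1-\varphi'(w)$ is a multiplier for $m+\gamma I$: it gives density $w$ on the first type and $0$ on the second. Hence $V(m+\gamma I)=1-k(\beta)$, where
\[
k(\beta)=(1-\beta)\varphi\Big(\frac1{1-\beta}\Big)+\beta\varphi(0).
\]
Here $\varphi(0)$ is finite because $f'(0+)$ is. Conditioning the reference law on $R=1$ shows that $V(R)\ge1-k(\beta-\beta\varepsilon)$. Strict convexity gives $k'(\beta)=\varphi(0)-\varphi(w)+w\varphi'(w)>0$. Therefore $G_\on(\gamma)=\Omega(1/\gamma)$ for large $\gamma$. Since $G_\on$ is nonincreasing, $\psi_\on(\tau)=\Omega(\sqrt\tau)$. \qed

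\subsection{The Entries of Table~\ref{tab}}

All derivatives below are normalized so that $f'(1)=0$. We use $\Gamma_\fr\le\Gamma_\on$ and
\[
Q(r,m,\lambda)=\int_{m-\lambda}^{r-\lambda}\big(H(u)-H(m-\lambda)\big)\,du.
\]

$\bullet$ \emph{Reverse KL.} Here $V(X)=\eta^{-1}\log\E e^{\eta X}$. A ratio of sums is at most the largest ratio of corresponding terms, so the supremum in $G_\on$ may be restricted to priors with one type. On those priors $F_\on=F_\fr$, which gives $G_\on=G_\fr$. Substituting $H(u)=e^{\eta u}$ gives \eqref{eq:klconst}.

The choice $r=1$, $m=1/(\eta\log\eta)$ gives the lower bound $(1-o(1))e^\eta/(\eta\log\eta)$. For the upper bound, first suppose $r-m\le1-2\log\eta/\eta$. The function $(e^x-1-x)/x^2$ is increasing, so Pinsker's inequality bounds the ratio by $O(e^\eta/\eta^3)$. In the remaining case, $\kl(r\|m)\ge r\log(1/m)-\log2\ge(1-o(1))\log\eta$, and the numerator is at most $e^\eta$.

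$\bullet$ \emph{Forward KL, JS and $\chi^2$.} The first two have $f'(\infty)=1$ and $f'(\infty)=\log2$. The third has $f'(\infty)=\infty$ and $f'(0+)=-2$. Theorem~\ref{thm:tri} gives the entries that depend on $\tau$.

$\bullet$ \emph{Free exploration with a $\chi^2$ term.} All three such rows have $f''\ge2$, so \eqref{eq:lip} holds with $L=\eta/2$. Taking $m=\lambda=1/2$ and $r\to m$ gives $\Gamma_\fr\ge\eta/(4f''(1))$. Thus $\Gamma_\fr=\eta/8$ for $\chi^2$, and $\Gamma_\fr\in[\eta/12,\eta/8]$ for the two mixtures.

$\bullet$ \emph{$\chi^2$ + reverse KL, on-policy.} Here $f'(w)=\log w+2(w-1)$, so $e^{\eta u}\le H(u)\le e^{\eta u+2}$ for $u\le0$. By \eqref{eq:lip}, $\Gamma_\on\le\eta e^\eta/8$. For $r=\lambda=1$ and $m=1/\eta$, we have $H(m-\lambda)\le e^{3-\eta}$, $Q=\Omega(1/\eta)$ and $\kl(r\|m)=\log\eta$. Hence $\Gamma_\on=\Omega(e^\eta/(\eta\log\eta))$.

$\bullet$ \emph{Reverse + forward KL.} Here $f'(w)=\log w+1-1/w$. Thus $e^{\eta u-1}\le H(u)\le e^{\eta u}$ for $u\ge0$, $H(-1)\ge1/(1+\eta)$, and $H'\le\eta H$. By \eqref{eq:lip}, $\Gamma_\on\le\eta(1+\eta)e^\eta/4$. Taking $m=\lambda=1/\eta$ and $r=1$ gives $\Gamma_\fr=\Omega(e^\eta/(\eta\log\eta))$.

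$\bullet$ \emph{$\chi^2$ + forward KL, on-policy.} Here $f'(w)=2(w-1)+1-1/w$, so $H(-1)\ge1/(1+\eta)$. By \eqref{eq:lip}, $\Gamma_\on\le\eta(1+\eta)/8$. For $m=1/4$, $\lambda=1/2$ and $r=1$, we have $H(m-\lambda)=O(1/\eta)$. Since $H(u)\ge\eta u/2$ for $u\ge0$, we also have $Q=\Omega(\eta)$. Hence $\Gamma_\on=\Omega(\eta^2)$.

\end{document}
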